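\documentclass[12pt, onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Expt}{\mathbb{E}}

\begin{document}

\title{Submartingale Property of $E_0$ Under Every Binary Linear Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

For a discrete memoryless channel $W$ with an input alphabet $\mathcal{X}$ of size $q$, and for $\rho>-1$, Gallager's function \cite[p.~138]{gallager} with equiprobable inputs is
\begin{equation}\label{eq:E0}
E_0(\rho,W)=-\log\sum_{y}\Bigl[\frac1q\sum_{x\in\mathcal{X}}W(y\mid x)^{\frac{1}{1+\rho}}\Bigr]^{1+\rho}.
\end{equation}
Alphabets are finite and logarithms are natural. A channel with $q=2$, symmetric or not, is called a B-DMC.

This note shows that
\begin{equation}\label{eq:main}
\sum_{i=1}^{\ell}E_0(\rho,W^{(i)})\ \geq\ \sum_{j=1}^{\ell}E_0(\rho,W_j)
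\end{equation}
for all $\rho>-1$, whenever B-DMCs $W_1,\dots,W_\ell$ are combined by an invertible binary matrix of any size. It also identifies all transformations with this property and, for $-1<\rho\leq3$, finds the least possible gain under Ar{\i}kan's transformation.

A \emph{kernel} is a bijection $F=(F_1,\dots,F_\ell)$ of $\mathcal{X}^\ell$. Writing $u^i=(u_1,\dots,u_i)$, the channels it synthesizes are
\begin{equation}\label{eq:synth}
W^{(i)}(y^\ell u^{i-1}\mid u_i)=\frac{1}{q^{\ell-1}}\sum_{u_{i+1},\dots,u_\ell}\ \prod_{j=1}^{\ell}W_j\bigl(y_j\mid F_j(u^\ell)\bigr),\qquad i=1,\dots,\ell.
\end{equation}
The kernel is \emph{binary linear} if $q=2$ and $F(u)=uG$ for an invertible matrix $G$ over $\mathbb{F}_2$. Ar{\i}kan's kernel \cite{arikan} is $F(u_1,u_2)=(u_1\oplus u_2,u_2)$, with synthesized channels $W^-=W^{(1)}$ and $W^+=W^{(2)}$.

For each $i$, a kernel partitions the words $x=F(u)$ according to the value of $u^i$. Two kernels are \emph{equivalent} if they give the same partition for every $i$. A kernel is \emph{trivial} if it is equivalent to a permutation of the coordinates. The nontrivial binary linear kernels are the polarizing matrices of \cite{ksu}. We call a B-DMC an \emph{erasure channel} if every output either determines the input or is equally likely under both inputs.

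The first result contains \eqref{eq:main} as the case $m=\ell$ of \eqref{eq:major}.

\begin{theorem}\label{thm:kernels}
Let B-DMCs $W_1,\dots,W_\ell$ be combined by a binary linear kernel, and let $\rho>-1$. Let $\mu_1\geq\dots\geq\mu_\ell$ be the numbers $E_0(\rho,W_j)$, and $\nu_1\geq\dots\geq\nu_\ell$ the numbers $E_0(\rho,W^{(i)})$, in decreasing order. Then, for $m=1,\dots,\ell$,
\begin{align}
\sum_{i=1}^{m}e^{-\nu_i}&\leq\sum_{i=1}^{m}e^{-\mu_i},\label{eq:exp}\\
\sum_{i=1}^{m}\nu_i&\geq\sum_{i=1}^{m}\mu_i.\label{eq:major}
\end{align}
Suppose further that $\rho\neq0$, the kernel is nontrivial, all $W_j$ equal $W$, and $m=\ell$. Then \eqref{eq:exp} is an equality if and only if $W$ is an erasure channel, and \eqref{eq:major} is an equality if and only if $W$ is noiseless or useless.
\end{theorem}

To state the least gain under Ar{\i}kan's kernel, define for $\rho\neq0$
\begin{equation*}
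\gamma(\rho,W)=\frac{\bigl(2^\rho-e^{E_0(\rho,W)}\bigr)\bigl(1-e^{-E_0(\rho,W)}\bigr)}{2^\rho-1}.
\end{equation*}
For a B-DMC, this number is zero or has the sign of $\rho$.

\begin{theorem}\label{thm:gain}
Let $-1<\rho\leq3$ and $\rho\neq0$. For any B-DMCs $W_1,W_2$ combined by Ar{\i}kan's kernel,
\begin{equation}\label{eq:gain}
E_0(\rho,W^-)+E_0(\rho,W^+)\geq E_0(\rho,W_1)+E_0(\rho,W_2)-\log\bigl(1-\gamma(\rho,W_1)\gamma(\rho,W_2)\bigr).
\end{equation}
Every pair of erasure channels gives equality, so the bound is attained for all possible values of $E_0(\rho,W_1)$ and $E_0(\rho,W_2)$. For each $\rho>3$, some pair of binary symmetric channels violates \eqref{eq:gain}.
\end{theorem}

The last result is a converse to Theorem~\ref{thm:kernels}.

\begin{theorem}\label{thm:converse}
Fix $q\geq2$ and $\rho>-1$ with $\rho\neq0$. A kernel satisfies \eqref{eq:main} for all channels $W_1,\dots,W_\ell$, not necessarily identical, if and only if it is trivial, or $q=2$ and it is equivalent to a binary linear kernel.
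\end{theorem}

Some consequences for B-DMCs and binary linear kernels are immediate. Apply the kernel repeatedly to identical copies of a channel, each time choosing a synthesized channel uniformly at random. By Theorem~\ref{thm:kernels}, $E_0$ is a submartingale and $e^{-E_0}$ is a supermartingale along this process. Next, let $Z(W)$, $I(W)$ and $V(W)=\operatorname{Var}[-\log P(X\mid Y)]$ be the Bhattacharyya parameter, the mutual information and the varentropy under a uniform input. We have $e^{-E_0(1,W)}=(1+Z(W))/2$ and, by Lemma~\ref{lem:basic}, $E_0(\rho,W)=\rho I(W)-\rho^2V(W)/2+O(\rho^3)$. Since a kernel preserves the sum of the mutual informations, $\rho=1$ in \eqref{eq:exp} and $\rho\to0$ in \eqref{eq:main} give
\begin{equation}\label{eq:ZV}
\sum_i Z(W^{(i)})\leq\sum_j Z(W_j),\qquad \sum_i V(W^{(i)})\leq\sum_j V(W_j).
\end{equation}
Letting $\rho\to0$ in \eqref{eq:gain} gives, with equality for erasure channels,
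\begin{equation}\label{eq:Vgain}
V(W_1)+V(W_2)-V(W^-)-V(W^+)\geq2\prod_{j=1}^{2}I(W_j)\Bigl(1-\frac{I(W_j)}{\log2}\Bigr).
\end{equation}

For Ar{\i}kan's kernel and $\rho\geq0$, relation \eqref{eq:main} is the theorem of Alsan and Telatar \cite{at-note,at-journal}. For that kernel, the two inequalities in \eqref{eq:ZV} are due to Ar{\i}kan \cite{arikan,varentropy}. These results extend by recursion to transformations built from $2\times2$ steps; we know of no earlier version for general kernels. Alsan \cite[Theorem~1]{alsan-polar} compared $E_0(\rho,W^-)$ and $E_0(\rho,W^+)$ separately with their values for erasure channels. For $1\leq\rho\leq2$, adding her two bounds already gives \eqref{eq:gain}. For all other positive $\rho$ they point in opposite directions, and the contribution of Theorem~\ref{thm:gain} is the range outside $[1,2]$. The recent erasure comparisons of Hassani, Kudekar, Mondelli and Urbanke \cite{hkmu} hold for all binary linear codes, but concern the entropy of a whole codeword rather than the individual channels \eqref{eq:synth}.

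Three ingredients below have earlier sources. Lemma~\ref{lem:concave} is a form of the known extremality of the binary symmetric and erasure channels for $E_0$ at a given capacity \cite{glm,alsan-E0}; we include a proof. The hyperbolic coordinates used for Theorem~\ref{thm:gain} come from \cite{at-note}. The argument with circuits used for Theorem~\ref{thm:converse} is akin to the matroid theory of almost affine codes \cite{almost-affine}.

As $E_0(0,W)=0$, we assume $\rho\neq0$ from now on, and put
\begin{equation*}
r=1+\rho,\qquad s=\frac1r,\qquad M=2^\rho,\qquad N(x,y)=(x^s+y^s)^r.
\end{equation*}
For random variables $X$ and $Y$, define
\begin{equation}\label{eq:K}
K(X\mid Y)=\sum_y\Bigl(\sum_xP(x,y)^s\Bigr)^r=\sum_yP(y)\Bigl(\sum_xP(x\mid y)^s\Bigr)^r,
\end{equation}
and write $K(X)$ when $Y$ is constant. Thus $\rho^{-1}\log K(X\mid Y)$ is Arimoto's conditional entropy of order $s$. If $X$ is a uniform input to $W$ and $Y$ is the output, then
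\begin{equation}\label{eq:KE}
K(X\mid Y)=q^\rho e^{-E_0(\rho,W)}.
\end{equation}
Given a kernel, let $U$ be uniform on $\mathcal{X}^\ell$, let $X=F(U)$, and let $Y_j$ be the output of $W_j$ with input $X_j$. We write $Y=(Y_1,\dots,Y_\ell)$, $X_S=(X_j)_{j\in S}$, and
\begin{equation*}
k_j=K(X_j\mid Y_j),\qquad k^{(i)}=K(U_i\mid U^{i-1},Y).
\end{equation*}
These are the values of \eqref{eq:KE} for $W_j$ and $W^{(i)}$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:kernels}]
There are three steps: the full sum, the partial sums, and the cases of equality.

By Lemma~\ref{lem:concave} of the Appendix, there is a continuous, strictly concave function $\phi$ such that $K(B)=\phi(H(B))$ for every binary random variable $B$. Suppose for the moment that $X_1,\dots,X_\ell$ are independent bits with arbitrary distributions, and that $U=XG^{-1}$. Jensen's inequality, followed by Lemma~\ref{lem:major}, gives
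\begin{equation}\label{eq:chain}
\sum_iK(U_i\mid U^{i-1})\leq\sum_i\phi\bigl(H(U_i\mid U^{i-1})\bigr)\leq\sum_j\phi\bigl(H(X_j)\bigr)=\sum_jK(X_j).
\end{equation}
In the channel setting, the bits $X_j$ are independent given $Y=y$. Applying \eqref{eq:chain} to this conditional distribution and averaging over $y$, we obtain
\begin{equation}\label{eq:sum}
\sum_ik^{(i)}\leq\sum_jk_j.
\end{equation}

Next, let $J$ be a set of $m$ indices with the smallest values of $k_j$. For each $j\notin J$, modify $W_j$ as follows: if $\rho>0$, discard its output, and if $\rho<0$, append its input to its output. The value of $K$ for each modified channel is $\kappa=\max(1,M)$. By Lemma~\ref{lem:basic}(a), the new synthesized channels have values $\tilde k^{(i)}\geq k^{(i)}$.

We claim that $\tilde k^{(i)}=\kappa$ for at least $\ell-m$ indices. Let $\Pi(\cdot)$ be as in Lemma~\ref{lem:pivot}. If $\rho>0$, take the $\ell-m$ indices $i\in\Pi(J)$. As $X$ is uniform, such a $U_i$ is uniform and independent of $(U^{i-1},X_J)$. It is then independent of $(U^{i-1},Y_J)$, and $\tilde k^{(i)}=M$. If $\rho<0$, take the $\ell-m$ indices $i\notin\Pi(J^c)$. Such a $U_i$ is determined by $(U^{i-1},X_{J^c})$, and $\tilde k^{(i)}=1$.

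Let $L$ be the set of the other $m$ indices. Apply \eqref{eq:sum} to the modified channels and cancel $(\ell-m)\kappa$ from both sides, to get
\begin{equation*}
\sum_{i\in L}k^{(i)}\leq\sum_{i\in L}\tilde k^{(i)}\leq\sum_{j\in J}k_j.
\end{equation*}
By \eqref{eq:KE}, this proves \eqref{eq:exp}. Using $x\leq e^x-1$, we then have
\begin{equation}\label{eq:abel}
\sum_{i=1}^m(\mu_i-\nu_i)\leq\sum_{i=1}^me^{\mu_i}\bigl(e^{-\nu_i}-e^{-\mu_i}\bigr)\leq0.
\end{equation}
The last step is a summation by parts: the weights $e^{\mu_i}$ are positive and non-increasing, and the partial sums of $e^{-\nu_i}-e^{-\mu_i}$ are non-positive by \eqref{eq:exp}. This proves \eqref{eq:major}.

Finally, let the kernel be nontrivial, let all $W_j$ equal $W$, and let $m=\ell$. View the $U_i$ as linear forms in $X$, and let $i_0$ be the first index such that the span of $U^{i_0}$ is not spanned by coordinates of $X$. Then $U^{i_0-1}$ has the same span as some $X_S$, and $U_{i_0}$ is a form in $X_S$ plus a sum of $d\geq2$ coordinates outside $S$.

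If $W$ is an erasure channel, then $X$ is uniform on an affine subspace given any value of $(U^{i-1},Y)$, so every $W^{(i)}$ is an erasure channel. For such channels $K=1+(M-1)H/\log2$, where $H$ is the conditional entropy of the input. The chain rule for entropy therefore gives equality in \eqref{eq:sum}.

If $W$ is not an erasure channel, some output $y_0$ of positive probability has a posterior $p\notin\{0,\frac12,1\}$. Let $h$ be the binary entropy function. Given $Y=(y_0,\dots,y_0)$, the numbers $H(U_i\mid U^{i-1})$ have average $h(p)$. The one with index $i_0$ exceeds $h(p)$, because $|1-2p|^d<|1-2p|$. As $\phi$ is strictly concave, the second inequality in \eqref{eq:chain} is strict for this output, and so is \eqref{eq:sum}.

By \eqref{eq:abel}, equality in \eqref{eq:major} forces $\nu_i=E_0(\rho,W)$ for all $i$, and hence equality in \eqref{eq:exp}. So $W$ is an erasure channel, and its erasure probability $\epsilon$ equals that of $W^{(i_0)}$, which is $1-(1-\epsilon)^d$. Therefore $\epsilon\in\{0,1\}$. Conversely, if $W$ is noiseless or useless, then so is every $W^{(i)}$, and equality holds.
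\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gain}]
Write $k^-=k^{(1)}$, $k^+=k^{(2)}$ and $\gamma_j=\gamma(\rho,W_j)$. By Lemma~\ref{lem:basic}(a), $k_j=1+(M-1)\epsilon_j$ for some $\epsilon_j\in[0,1]$. For two erasure channels with erasure probabilities $\epsilon_1,\epsilon_2$, the values of $k^-$ and $k^+$ are
\begin{equation*}
\beta^-=1+(M-1)(\epsilon_1+\epsilon_2-\epsilon_1\epsilon_2),\qquad\beta^+=1+(M-1)\epsilon_1\epsilon_2.
\end{equation*}
By \eqref{eq:KE},
\begin{equation}\label{eq:gammak}
\gamma_j=\frac{(k_j-1)(M-k_j)}{(M-1)k_j}=\frac{(M-1)\epsilon_j(1-\epsilon_j)}{k_j}.
\end{equation}
Since $\beta^-+\beta^+=k_1+k_2$, it follows that
\begin{equation*}
\beta^-\beta^+=k_1k_2-(k_1-\beta^+)(k_2-\beta^+)=k_1k_2(1-\gamma_1\gamma_2).
\end{equation*}
Thus \eqref{eq:gain} says that $k^-k^+\leq\beta^-\beta^+$, and erasure channels give equality.

We deduce this bound from two linear ones. The first is $k^-+k^+\leq\beta^-+\beta^+$, which is \eqref{eq:sum}. The second, which we claim for $-1<\rho\leq3$, is
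\begin{equation}\label{eq:claim}
k^-+Mk^+\leq k_1k_2+M=\beta^-+M\beta^+.
\end{equation}
We have $1\leq\beta^+\leq\beta^-\leq M$ if $\rho>0$, and the reverse chain if $\rho<0$. Hence $\lambda=\beta^-/\beta^+$ lies between $1$ and $M$. A convex combination of the two linear bounds gives
\begin{equation*}
2\sqrt{\lambda k^-k^+}\leq k^-+\lambda k^+\leq\beta^-+\lambda\beta^+=2\sqrt{\lambda\beta^-\beta^+},
\end{equation*}
as required.

We turn to the claim \eqref{eq:claim}. Each of $k^-$, $k^+$ and $k_1k_2$ is the average over $(y_1,y_2)$ of the corresponding quantity for the conditional distribution of $(X_1,X_2)$. It is therefore enough to treat two independent bits with no channel outputs. Define the even functions
\begin{equation}\label{eq:cf}
c(\xi)=2\cosh\xi,\qquad f(\xi)=N(e^\xi,e^{-\xi})=(2\cosh s\xi)^r.
\end{equation}
By continuity, we may assume $P(X_1=0)=e^t/c(t)$ and $P(X_2=0)=e^w/c(w)$ for real $t,w$. Put $a=|t+w|$ and $b=|t-w|$. The identities $c(t)c(w)=c(a)+c(b)$ and $c(st)c(sw)=c(sa)+c(sb)$ give
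\begin{equation}\label{eq:hyper}
k^-=\frac{N(c(a),c(b))}{c(a)+c(b)},\qquad k^+=\frac{f(a)+f(b)}{c(a)+c(b)},\qquad k_1k_2=\frac{N(f(a),f(b))}{c(a)+c(b)}.
\end{equation}
With $D(x,y)=M(x+y)-N(x,y)$, the claim becomes $D(f(a),f(b))\leq D(c(a),c(b))$. This is Lemma~\ref{lem:D} of the Appendix, so \eqref{eq:gain} is proved.

Now let $\rho>3$. Take binary symmetric channels with crossover probabilities $e^{-t}/c(t)$ and $e^{-w}/c(w)$, where $0<w<t$. Their outputs affect only the signs of $t$ and $w$ in the posteriors, so \eqref{eq:hyper} holds for these channels. A Taylor expansion in $z=(x-y)/(x+y)$ gives
\begin{equation*}
\log\frac{N(x,y)}{x+y}=\log M-\frac{1-s}{2}z^2+O(z^4).
\end{equation*}
Fix $t$ and let $w\to0$. Since $c'(t)/c(t)=\tanh t$ and $f'(t)/f(t)=\tanh st$, we get from \eqref{eq:hyper} and \eqref{eq:gammak}
\begin{equation*}
\log\frac{k_1k_2}{k^-k^+}=\frac{1-s}{2}w^2\bigl(\tanh^2t-\tanh^2st\bigr)+O(w^4),\qquad\gamma_2=\frac{1-s}{2}w^2+O(w^4).
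\end{equation*}
If \eqref{eq:gain} held for all these pairs, we would have $\tanh^2t-\tanh^2st\geq\gamma_1$ for every $t>0$. Put $v=e^{-2st}$, so that $k_1=(1+v)^r/(1+v^r)$. As $t\to\infty$, the left side is $4v+O(v^2)$ and the right side is $rv+O(v^2)$. This is impossible, since $r>4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
By \eqref{eq:K}, $k^{(i)}$ depends on the kernel only through the partitions given by $U^{i-1}$ and $U^i$. Trivial kernels therefore give equality in \eqref{eq:main}, and Theorem~\ref{thm:kernels} covers the kernels equivalent to binary linear ones.

Conversely, suppose that $F$ satisfies \eqref{eq:main} for all channels. For $T\subseteq\{1,\dots,\ell\}$, call $A_1\times\dots\times A_\ell\subseteq\mathcal{X}^\ell$ a \emph{$T$-box} if $|A_j|=2$ for $j\in T$ and $|A_j|=1$ otherwise. For $j\notin T$, let $W_j$ be noiseless. For $j\in T$, let $W_j$ output a uniformly chosen two-element set containing its input. Then $Y$ specifies a $T$-box on which $X$ is conditionally uniform, and every $T$-box occurs with positive probability.

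Each $P(X_j\mid Y_j)$ is constant. So \eqref{eq:main}, Lemma~\ref{lem:basic}(b) and the chain rule give
\begin{equation*}
\sum_i\log k^{(i)}\leq\sum_j\log k_j=\rho H(X\mid Y)=\sum_i\rho H(U_i\mid U^{i-1},Y).
\end{equation*}
By Lemma~\ref{lem:basic}(b) again, every $P(U_i\mid U^{i-1},Y)$ is almost surely constant, and hence so is every $P(U^i\mid Y)$. Fix $i$, and write $x\sim x'$ when the two words have the same value of $u^i$. We have shown that any $T$-box containing a word $x$ contains exactly $n(T)$ words $x'\sim x$, where $n(T)$ depends neither on $x$ nor on the box.

Call $T$ a \emph{circuit} if it is minimal under inclusion among the sets with $n(T)\geq2$. Circuits are nonempty, and they have two properties.
\begin{enumerate}
\item[(i)] If $x\sim x'$ and $x\neq x'$, then the set of positions where they differ contains a circuit.
\item[(ii)] If $x$ and $x'$ differ exactly on a circuit $T$, then $x\sim x'$.
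\end{enumerate}
Property (i) follows by considering the box $\prod_j\{x_j,x'_j\}$. In (ii), this box contains some $x''\sim x$ with $x''\neq x$. By (i) and the minimality of $T$, the words $x''$ and $x$ differ on all of $T$, so $x''=x'$.

Let $q=2$, and let $C_i$ be the span of the indicator vectors $1_T$ of the circuits. By (ii), $x\oplus x'\in C_i$ implies $x\sim x'$. In the other direction, if $x\sim x'$ and $x\neq x'$, take a circuit $T$ from (i). Then $x\oplus1_T\sim x'$, and these two words are closer in Hamming distance. By induction, $x\oplus x'\in C_i$. The $2^i$ classes are thus the cosets of $C_i$. The subspaces $C_i$ are nested and have dimensions $\ell-i$, so there is an invertible $G$ whose last $\ell-i$ rows span $C_i$ for every $i$. The kernel $F$ is equivalent to $u\mapsto uG$.

Let $q\geq3$. Take a circuit $T$, an index $j\in T$ and a word $x$. There are words $x',x''$ that both differ from $x$ exactly on $T$, and differ from each other exactly at $j$. By (ii), $x'\sim x''$. By (i), $\{j\}$ is a circuit, so $T=\{j\}$. All circuits are therefore singletons. Let $S_i$ be the set of positions that belong to no circuit. By (ii), the symbols outside $S_i$ may be changed freely without leaving a class, and then (i) shows that $x\sim x'$ if and only if $x_{S_i}=x'_{S_i}$. The sets $S_i$ are nested, and $|S_i|=i$ because there are $q^i$ classes. Hence $F$ is trivial.
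\end{IEEEproof}

\section*{Appendix}

\begin{lemma}\label{lem:basic}
The quantity \eqref{eq:K} has the following standard properties.
\begin{enumerate}
\item[(a)] $K(X\mid Y,Y')\leq K(X\mid Y)$ if $\rho>0$, and the reverse holds if $\rho<0$. For binary $X$, the value $K(X\mid Y)$ lies between $1$ and $M$. It is $1$ if $Y$ determines $X$, and $M$ if $X$ is uniform and independent of $Y$.
\item[(b)] $\log K(X\mid Y)\geq\rho H(X\mid Y)$, with equality if and only if $P(X\mid Y)$ is almost surely constant.
\item[(c)] As $\rho\to0$, $\log K(X\mid Y)=\rho H(X\mid Y)+\frac{\rho^2}{2}\operatorname{Var}[-\log P(X\mid Y)]+O(\rho^3)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
On non-negative vectors, the homogeneous function $(\sum_xp_x^s)^r$ is superadditive for $s<1$ and subadditive for $s>1$, by Minkowski's inequality. This gives the first claim in (a). It also shows that the symmetric function $N(p,1-p)$ is concave or convex, so it lies between its values $1$ at $p=0$ and $M$ at $p=\frac12$.

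With $\iota=-\log P(X\mid Y)$ and $r(1-s)=\rho$, two applications of Jensen's inequality give
\begin{equation*}
K(X\mid Y)=\Expt\Bigl[\Expt\bigl[e^{(1-s)\iota}\mid Y\bigr]^r\Bigr]\geq\Expt\bigl[e^{\rho\Expt[\iota\mid Y]}\bigr]\geq e^{\rho\Expt[\iota]}.
\end{equation*}
Both are equalities exactly when $\iota$ is almost surely constant, which proves (b). For (c), note that
\begin{equation*}
r\log\Expt\bigl[e^{(1-s)\iota}\mid Y\bigr]=\rho\,\Expt[\iota\mid Y]+\frac{\rho^2}{2}\operatorname{Var}[\iota\mid Y]+O(\rho^3).
\end{equation*}
Exponentiate, average over $Y$ and take logarithms. The coefficient of $\rho^2/2$ becomes $\Expt[\operatorname{Var}[\iota\mid Y]]+\operatorname{Var}[\Expt[\iota\mid Y]]=\operatorname{Var}[\iota]$.
\end{IEEEproof}

\begin{lemma}[cf.~\cite{glm,alsan-E0}]\label{lem:concave}
The function $\phi$ defined by $\phi(h(p))=N(p,1-p)$, $0\leq p\leq\frac12$, is continuous and strictly concave on $[0,\log2]$.
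\end{lemma}
\begin{IEEEproof}
Continuity is clear. The mixed partial derivative of $N$ is
\begin{equation}\label{eq:N12}
N_{12}(x,y)=(1-s)(xy)^{s-1}(x^s+y^s)^{r-2}.
\end{equation}
Homogeneity gives $N_{11}=-(y/x)N_{12}$ and $N_{22}=-(x/y)N_{12}$. So $g(p)=N(p,1-p)$ satisfies $g''(p)=R(p)h''(p)$, where $R(p)=N_{12}(p,1-p)$ and $h''(p)=-1/(p(1-p))$. For $p=e^{-t}/(2\cosh t)$ with $t>0$,
\begin{equation*}
R(p)=(1-s)(2\cosh t)(2\cosh st)^{r-2},\qquad\frac{d}{dt}\log|R|=(\tanh t-\tanh st)+2(1-s)\tanh st.
\end{equation*}
Both expressions have the sign of $1-s$. Hence $R$ is strictly increasing in $t$, that is, strictly decreasing in $p$. Since $g'(\frac12)=h'(\frac12)=0$,
\begin{equation*}
\phi'(h(p))=\frac{g'(p)}{h'(p)}=\frac{\int_p^{1/2}R(x)\,|h''(x)|\,dx}{\int_p^{1/2}|h''(x)|\,dx}.
\end{equation*}
This is a weighted average of $R$ over $[p,\frac12]$, so it is strictly decreasing in $p$. As $h$ is increasing on $[0,\frac12]$, the derivative $\phi'$ is strictly decreasing.
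\end{IEEEproof}

\begin{lemma}\label{lem:pivot}
Let $G$ be an invertible binary matrix, and view the entries of $U=XG^{-1}$ as linear forms in $X$. For $S\subseteq\{1,\dots,\ell\}$, let $\Pi(S)$ be the set of indices $i$ such that $U_i$ is not in the span of $U^{i-1}$ and $X_S$. Then $|\Pi(S)|=\ell-|S|$.
\end{lemma}
\begin{IEEEproof}
The span of $U^i$ and $X_S$ has dimension $|S|$ for $i=0$ and dimension $\ell$ for $i=\ell$. The dimension grows by one at each $i\in\Pi(S)$, and is unchanged at the other indices.
\end{IEEEproof}

\begin{lemma}\label{lem:major}
Let $X_1,\dots,X_\ell$ be independent bits with arbitrary distributions, and let $U=XG^{-1}$ for an invertible binary matrix $G$. Then, for every continuous concave function $\psi$ on $[0,\log2]$,
\begin{equation*}
\sum_i\psi\bigl(H(U_i\mid U^{i-1})\bigr)\leq\sum_j\psi\bigl(H(X_j)\bigr).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
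Take any $J\subseteq\{1,\dots,\ell\}$ and put $L=\Pi(J^c)$, so that $|L|=|J|$ by Lemma~\ref{lem:pivot}. For $i\notin L$, the bit $U_i$ is a function of $(U^{i-1},X_{J^c})$. Therefore
\begin{equation*}
\sum_{i\in L}H(U_i\mid U^{i-1})\geq\sum_{i\in L}H(U_i\mid U^{i-1},X_{J^c})=H(U\mid X_{J^c})=\sum_{j\in J}H(X_j).
\end{equation*}
So, for every $m$, the sum of the $m$ largest numbers $H(U_i\mid U^{i-1})$ is at least the sum of the $m$ largest numbers $H(X_j)$. For $m=\ell$ the two sums are equal, by the chain rule. In other words, the first vector majorizes the second. The lemma now follows from the Hardy--Littlewood--P\'olya inequality \cite[Ch.~3]{majorization}: if a vector $(x_i)$ majorizes $(y_i)$, then $\sum_i\psi(x_i)\leq\sum_i\psi(y_i)$ for every continuous concave $\psi$.
\end{IEEEproof}

\begin{lemma}\label{lem:elementary}
Let $0<v\leq1$. Then $(1-v)(1+v)^{\theta-1}\leq1-v^\theta$ for $1\leq\theta\leq2$, and the reverse inequality holds for $0<\theta\leq1$.
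\end{lemma}
\begin{IEEEproof}
The function $\theta\mapsto1-v^\theta-(1-v)(1+v)^{\theta-1}$ is concave, and it vanishes at $\theta=1$ and $\theta=2$.
\end{IEEEproof}

\begin{lemma}\label{lem:D}
Let $0<r\leq4$ and $r\neq1$. Let $c,f$ be as in \eqref{eq:cf}, and let $D(x,y)=M(x+y)-N(x,y)$. Then, for all $a,b\geq0$,
\begin{equation*}
D(f(a),f(b))\leq D(c(a),c(b)).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Since $D$ is symmetric, assume $a\geq b$. For $\xi\geq0$ and $v=e^{-2s\xi}$, we have
\begin{align*}
c(\xi)&=e^\xi(1+v^r),&c'(\xi)&=e^\xi(1-v^r),\\
f(\xi)&=e^\xi(1+v)^r,&f'(\xi)&=e^\xi(1-v)(1+v)^{r-1}.
\end{align*}
In particular, both functions are increasing on $[0,\infty)$.

First let $r\leq2$. Put $(\Delta,g_1,g_2)=(D,c,f)$ if $r>1$, and $(\Delta,g_1,g_2)=(-D,f,c)$ if $r<1$. By the proof of Lemma~\ref{lem:basic}(a), $\Delta$ is non-negative and convex. It is also homogeneous of degree one and vanishes on the diagonal. Hence $\Delta$ is subadditive, and $\Delta(x,y)$ is non-increasing in $y\in[0,x]$.

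The difference $\delta=g_2-g_1$ is non-negative, because $(1+v)^r-1-v^r$ has the sign of $r-1$. It is non-increasing by Lemma~\ref{lem:elementary} with $\theta=r$. Thus $g_1(b)+\delta(a)\leq g_2(b)\leq g_2(a)$, and
\begin{equation*}
\Delta\bigl(g_2(a),g_2(b)\bigr)\leq\Delta\bigl(g_1(a)+\delta(a),\,g_1(b)+\delta(a)\bigr)\leq\Delta\bigl(g_1(a),g_1(b)\bigr).
\end{equation*}
For either sign of $r-1$, this is the required inequality.

Now let $2<r\leq4$. Since $N(x,x)=2Mx$, the integral of $N_{12}$ over $[y,x]^2$ equals $2D(x,y)$. For $g\in\{c,f\}$, a change of variables in this integral and \eqref{eq:N12} give
\begin{equation*}
D(g(a),g(b))=\frac{1-s}{2}\int_b^a\!\!\int_b^aQ_g\,d\xi_1\,d\xi_2,\qquad Q_g=\bigl(g(\xi_1)^s+g(\xi_2)^s\bigr)^{r-2}\prod_{n=1}^2g(\xi_n)^{s-1}g'(\xi_n).
\end{equation*}
As $s<1$, it suffices to show $Q_f\leq Q\leq Q_c$, where $v_n=e^{-2s\xi_n}$ and
\begin{equation*}
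Q=\bigl(e^{s\xi_1}+e^{s\xi_2}\bigr)^{r-2}\prod_{n=1}^2e^{s\xi_n}\bigl(1-v_n^{r/2}\bigr).
\end{equation*}

For $f$, we have $f(\xi)^{s-1}f'(\xi)=e^{s\xi}(1-v)$ and, by the Cauchy--Schwarz inequality,
\begin{equation*}
f(\xi_1)^s+f(\xi_2)^s=\bigl(e^{s\xi_1}+e^{s\xi_2}\bigr)\bigl(1+\sqrt{v_1v_2}\bigr)\leq\bigl(e^{s\xi_1}+e^{s\xi_2}\bigr)\sqrt{(1+v_1)(1+v_2)}.
\end{equation*}
Lemma~\ref{lem:elementary} with $\theta=r/2$ gives $(1-v_n)(1+v_n)^{r/2-1}\leq1-v_n^{r/2}$. Hence $Q_f\leq Q$.

For $c$, we have $c(\xi)^s\geq e^{s\xi}$. Moreover, $(1+v^r)^{1-s}\leq1+v^r\leq1+v^{r/2}$, so
\begin{equation*}
c(\xi)^{s-1}c'(\xi)=e^{s\xi}\,\frac{1-v^r}{(1+v^r)^{1-s}}\geq e^{s\xi}\bigl(1-v^{r/2}\bigr).
\end{equation*}
Hence $Q\leq Q_c$.
\end{IEEEproof}

\end{document}
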